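\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\train}{\widehat R_n}

\title{A Dimension-Free Trade-off Between the Size, Test Loss,\\ and Training Loss of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that neural networks whose weights keep the scale of a standard initialization must be over-parameterized in order to overfit benignly. If a network of fixed depth with $p\ge n$ parameters fits $n$ samples to a fixed fraction of the noise level, then its excess test loss is at least $(2p/n)^{-Cp/n}$. The constant does not depend on the sample size, the input dimension or the widths. The bound holds for every target function and training algorithm, with all layers trainable. It covers deep networks with smooth activations when the inputs come from a mixture of distributions satisfying a Poincar\'e inequality. With one hidden layer it covers every Lipschitz activation, including ReLU, and every bounded input distribution.

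We also show that the bound for deep networks is optimal up to the constant in the exponent, jointly in the model size, the training loss and the weight norm. The main step is a proof that, once the mean of each neuron is treated as a parameter, a deep network is a Lipschitz function of its parameters with a constant that does not depend on any dimension.
\end{abstract}

\section{Introduction}
A predictor overfits benignly if it fits noisy training labels well below the noise level and still has nearly optimal test loss. Sufficient conditions are known for linear regression \cite{bllt,mvss} and for several kinds of neural networks \cite{fcb,ccbg,mz}. They typically call for many more parameters than samples. Ghosh and Belkin \cite{gb} proved that linear predictors cannot avoid this. With $n$ samples, $p$ features and noise level $\sigma^2$, training loss at most $\tau\sigma^2$ forces expected excess loss at least
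\begin{equation}\label{eq:linear}
\sigma^2\,\frac np\,(1-\sqrt\tau)^2,\qquad \tau<1 .
\end{equation}
In their terminology, a nearly optimal linear model is either ``classical'', with training loss near the noise level, or ``modern'', with $p\gg n$. Their motivation was the size of deep networks, and they left the extension to non-linear parametric families open.

In this paper we prove the same dichotomy for neural networks. Some restriction is needed: with unbounded weights, $O(n)$ parameters suffice to interpolate with arbitrarily small excess loss (see Theorem~\ref{thm:upper}). We require the weight norms to be of the same order as at a standard initialization. The weights may move far from their initial values, so the features are learned and the argument behind (\ref{eq:linear}) does not apply.

Let $(x_i,y_i)_{i\le n}$ be independent samples from a distribution $P$ on $\R^d\times\R$ with $\E y^2<\infty$. Write $f_\star(x)=\E(y\mid x)$ for the regression function and $\xi=y-f_\star(x)$ for the noise. We measure labels in units of the noise, so that $\E\xi^2=1$. The training loss and the excess test loss are
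\[
\train(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad
\cE(f)=\E(y-f(x))^2-1=\E(f(x)-f_\star(x))^2 .
\]
Consider networks with $p\ge n$ parameters whose weight norms are at most $B\ge2$, and let
\[
m=\frac{p}{(1-\tau)\,n},\qquad \tau\in[0,1).
\]
Under the conditions of Section~\ref{sec:lower}, with high probability all such networks satisfy
\begin{equation}\label{eq:main}
\train(f)\le\tau\quad\Longrightarrow\quad \cE(f)\ge (Bm)^{-Cm}.
\end{equation}
For bounded noise, $C$ depends only on the depth, the activation and the noise bound. For noise with only a finite variance it depends on $\tau$ and the tail of the noise as well. It never depends on $n$, $d$, the widths or $f_\star$. Hence, if $p=O(n)$ and $B=O(1)$, any network whose test loss approaches the optimum has training loss at least $1-o(1)$.

In Section~\ref{sec:upper} we construct networks with two hidden layers and Gaussian inputs such that
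\begin{equation}\label{eq:tight}
\train(f)\le\tau\quad\text{and}\quad \cE(f)\le (Bm)^{-cm}.
\end{equation}
For a smoothed ReLU this holds for every $B$ above a constant. For the sigmoid, tanh, softplus, GELU and SiLU it holds when $B\ge m$.

\paragraph{Comparison with earlier lower bounds.}
Bounds that hold for all algorithms are known for linear regression \cite{mvss,holz,gb} and for linear classification of Gaussian mixtures \cite{blr}. Beyond finite-dimensional linear models, there are inconsistency results in fixed dimension for interpolants of nearly minimal norm and for networks in the kernel regime \cite{hhls,ksnm}. There are also analyses of shortest programs and of smallest networks with binary weights \cite{ms,harel}. We know of no earlier bound for networks with real, trainable hidden weights that holds for all algorithms and stays positive as $n\to\infty$ with $p/n$ an arbitrary constant.

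The law of robustness \cite{bs,shmalo} also derives over-parameterization from concentration of the inputs, but it concerns the Lipschitz constant. For standard Gaussian inputs and $B=O(1)$, it only requires $p$ to be of order $n$, up to logarithms.

\paragraph{Comparison with covering number bounds.}
A model described by $b$ bits cannot single out $n$ random points while disturbing much less than a fraction $2^{-b/n}$ of the input space. This is the classical lower bound for approximate set membership \cite{carter}, and related counting appears in \cite{ms,harel}. The question is therefore how many bits a real weight is worth. Changing the weight matrices by $\delta$ in operator norm can change the output by $\delta\sqrt d$. The usual discretization \cite{ls} accordingly spends about $\log d$ bits per weight, and gives a lower bound $d^{-O(p/n)}$ that vanishes as the dimension grows. The closest work on this question is by Daniely and Granot \cite{dg19,dg24}, who compress networks at the weight scale used here. Their bounds contain logarithmic factors in the dimensions, and any unbounded factor destroys the dichotomy. We show that a bounded number of bits per weight is enough.

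\paragraph{Convergence rates.}
Inverting (\ref{eq:main}), excess loss $\varepsilon$ requires
\[
p\ \gtrsim\ (1-\tau)\,n\,\frac{\log(1/\varepsilon)}{\log\big(B\log(1/\varepsilon)\big)} .
\]
In particular, interpolating at a rate $\varepsilon=n^{-\alpha}$ with polylogarithmic weight norms takes order $n\log n/\log\log n$ parameters, and (\ref{eq:tight}) shows that this many can suffice. A linear model needs order $n^{1+\alpha}$ by (\ref{eq:linear}). Learning the features can thus reduce the required over-parameterization exponentially, but cannot remove it.

\section{Dimension-Free Lower Bound}\label{sec:lower}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm over a random input. The law of $x$ is $P_X$, and $P_n$ is the empirical distribution of the training inputs. A network with $L\ge2$ layers and parameters $\theta=(W_\ell,b_\ell)_{\ell\le L}$ computes
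\[
z^1=W_1x+b_1,\qquad z^{\ell+1}=W_{\ell+1}\psi(z^\ell)+b_{\ell+1},\qquad f_\theta(x)=z^L\in\R,
\]
where $\psi$ acts on each coordinate. Fix the widths of the layers and numbers $A\ge1$, $B\ge2$. We work in one of two settings.

\paragraph{[Deep]} The activation is $C^2$, with $|\psi'(z)|\le A$ and $|\psi''(z)|\le A/(1+z^2)$. The law $P_X$ is a mixture of $K$ distributions, each satisfying the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\Var g\le\E|\nabla g|^2\quad\text{for all bounded Lipschitz $C^1$ functions $g$.}
\end{equation}
The class $\cF$ consists of all networks with $\|W_\ell\|\le B$ for every $\ell$ and arbitrary biases. The number $p$ is at least the number of weights plus $K$ times the number of biases.

\paragraph{[Shallow]} Here $L=2$, $A=1$, the activation is $1$-Lipschitz, and $P_X$ is any distribution on the ball $|x|\le\sqrt d$. The class is
\[
\cF=\Big\{b+\sum_{j=1}^N a_j\psi(\langle w_j,x\rangle)\ :\ |a|\le B,\ \max_j|w_j|\le B,\ b\in\R\Big\},
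\]
and $p\ge N(d+1)$. Hidden biases are included by adding a constant coordinate to $x$.

\begin{theorem}[Dimension-Free Lower Bound]\label{thm:main}
Assume \textbf{Deep} or \textbf{Shallow}, and let $p\ge n$. Let $\tau\in[0,1)$, $\gamma=1-\tau$ and $m=p/(\gamma n)$. Choose $t\ge1$ such that $\E[\xi^2 1\{|\xi|>t\}]\le\gamma/4$. With probability at least $1-2\exp(-\gamma^2n/(32t^2))$, every $f\in\cF$ with $\train(f)\le\tau$ satisfies
\[
\cE(f)\ \ge\ (ABtm)^{-Ct^2L^2m},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
The setting \textbf{Deep} allows the sigmoid, tanh, softplus, GELU and SiLU. Inequality (\ref{eq:poincare}) holds for Gaussians with covariance at most $I$, for the uniform law on $[-1,1]^d$, and for their $1$-Lipschitz images. Any other Poincar\'e constant can be absorbed into $B$. If $K$ is at most the smallest fan-in, the mixture at most doubles $p$. Gaussian weights with variance $1/\text{fan-in}$ give $B=O(1)$ with high probability, provided no layer is wider than its predecessor by more than a constant factor. Networks with fewer than $n$ parameters are covered by taking $p=n$.
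\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first show that a network can be described by few bits per parameter. We then show that a network close to a fixed function on test points is also close to it on most training points. The labels enter only in the last step.

In the next three lemmas, $\psi$ and the weights are as in \textbf{Deep}, and $x$ is drawn from a single distribution satisfying (\ref{eq:poincare}). Write $\tilde g=g-\E g$. The first lemma is standard, and Appendix~\ref{app:missing} recalls its proof.

\begin{lemma}[Moment Inequality]\label{lem:moment}
For a Lipschitz $C^1$ function $g$ and $q\ge2$, we have $\|\tilde g\|_q\le2q\,\|\nabla g\|_q$.
\end{lemma}

Let $D_\ell(x)=\operatorname{diag}\psi'(z^\ell(x))$. For $0\le k<\ell\le L$ define
\[
J^{\ell,k}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1},\qquad \lambda=(AB)^L,\qquad\Gamma=\lambda^8 .
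\]
Then $J^{\ell,0}$ is the Jacobian of $z^\ell$, and $\|J^{\ell,k}\|\le\lambda$. Each of $A$, $L$ and $2^L$ is at most $\lambda$.

For a unit vector $u$, the back-propagated vector $u^\top J^{\ell,k}(x)$ has bounded length. In principle its mass could sit on different neurons for different inputs. The next lemma shows that it essentially does not.

\begin{lemma}[Back-Propagated Vectors]\label{lem:back}
For every fixed unit vector $u$ and $q\ge2$,
\[
\Big(\sum_j\big\|(u^\top J^{\ell,k})_j\big\|_q^2\Big)^{1/2}\le\lambda\,(\Gamma q)^{\ell-k-1}.
\]
\end{lemma}
\begin{proof}
We use induction on $\ell-k$, for all $u$ and $q$ at once. If $\ell-k=1$, then $J^{\ell,k}=W_\ell$ is constant and the claim is clear. Otherwise let $v_j=(u^\top J^{\ell,k})_j$. Since $J^{\ell,k}=J^{\ell,r}D_rJ^{r,k}$ for $k<r<\ell$, the product rule gives
\[
\nabla v_j=\sum_{k<r<\ell}\ \sum_i (u^\top J^{\ell,r})_i\,\psi''(z^r_i)\,J^{r,k}_{ij}\,\nabla z^r_i .
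\]
The vectors $\nabla z_i^r$ are the rows of $J^{r,0}$. Therefore
\[
|\nabla v_j|\le A\lambda\sum_{k<r<\ell}S_{rj},\qquad
S_{rj}^2=\sum_i(u^\top J^{\ell,r})_i^2\,(J^{r,k}_{ij})^2 .
\]
By the triangle inequality in $L^{q/2}$ and Cauchy--Schwarz,
\[
\sum_j\|S_{rj}\|_q^2\le\sum_i\big\|(u^\top J^{\ell,r})_i\big\|_{2q}^2\sum_j\big\|J^{r,k}_{ij}\big\|_{2q}^2
\le\big[\lambda^2(2\Gamma q)^{\ell-k-2}\big]^2 .
\]
The last step applies the induction hypothesis to each row $e_i^\top J^{r,k}$ and then to $u^\top J^{\ell,r}$. Lemma~\ref{lem:moment} gives $\|v_j\|_q\le|\E v_j|+2q\|\nabla v_j\|_q$, and $|\E v|\le\lambda$. Hence
\[
\Big(\sum_j\|v_j\|_q^2\Big)^{1/2}\le\lambda+2qAL\lambda^3(2\Gamma q)^{\ell-k-2}
\le\lambda\big[1+\lambda^5q(\Gamma q)^{\ell-k-2}\big]\le\lambda(\Gamma q)^{\ell-k-1}. \qedhere
\]
\end{proof}

We compare two networks through their weights and the mean pre-activations $\mu^\ell_j=\E z^\ell_j$ of their hidden neurons:
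\[
\rho(\theta,\theta')=\max\Big\{\max_{\ell\le L}\|W_\ell-W'_\ell\|,\ \max_{\ell<L,\,j}\big|\arctan\mu_j^\ell-\arctan\mu_j'^{\,\ell}\big|\Big\}.
\]
Restoring these means after rounding the weights is known in practice as bias correction \cite{nagel}. The following lemma says that it removes all dependence on the dimensions.

\begin{lemma}[Dimension-Free Stability]\label{lem:stable}
For all $q\ge2$, we have $\|\tilde f_\theta-\tilde f_{\theta'}\|_q\le(\Gamma q)^{L+1}\rho(\theta,\theta')$.
\end{lemma}
\begin{proof}
Primes refer to the second network. Write $\rho=\rho(\theta,\theta')$ and
\[
Z_\ell(q)=\sup_{|u|=1}\|\langle u,\tilde z^\ell-\tilde z'^{\,\ell}\rangle\|_q .
\]
We prove by induction on $\ell$ that $Z_\ell(q)\le\rho(\Gamma q)^{\ell+1}$ for all $q\ge 2$.

Let $1\le r<\ell$ and $\Delta_j=\psi'(z^r_j)-\psi'(z'^{\,r}_j)$. The inequality $1+\mu^2\le2(1+\zeta^2)(1+(\mu+\zeta)^2)$ gives $|\psi''(\mu+\zeta)|\le2A(1+\zeta^2)/(1+\mu^2)$. Take $\zeta=\tilde z_j^r$ and integrate in $\mu$ between the two means. Since $\psi'$ is also $A$-Lipschitz, we get
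\[
|\Delta_j|\le2A\big(1+(\tilde z_j^r)^2\big)\rho+A\,|\tilde z^r_j-\tilde z'^{\,r}_j| .
\]
Lemma~\ref{lem:moment} gives $\|\tilde z^r_j\|_{4q}\le8q\lambda$. With the induction hypothesis, this yields
\begin{equation}\label{eq:delta}
\|\Delta_j\|_{2q}\le130A\lambda^2q^2\rho+AZ_r(2q)\le2A\rho\,(2\Gamma q)^{r+1}.
\end{equation}

The gradient of $\langle u,z^\ell-z'^{\,\ell}\rangle$ is $u^\top(J^{\ell,0}-J'^{\,\ell,0})$. Expand this difference of products by changing one factor at a time, with unprimed factors on the left and primed factors on the right. There are $\ell$ terms containing some $W_r-W_r'$, each of length at most $\lambda\rho$. The other terms are
\[
T_r=u^\top J^{\ell,r}(D_r-D_r')J'^{\,r,0},\qquad 1\le r<\ell,
\]
and $|T_r|^2\le\lambda^2\sum_j(u^\top J^{\ell,r})_j^2\Delta_j^2$. By Lemma~\ref{lem:back} and (\ref{eq:delta}),
\[
\|T_r\|_q\le\lambda\Big(\sum_j\big\|(u^\top J^{\ell,r})_j\big\|_{2q}^2\,\|\Delta_j\|_{2q}^2\Big)^{1/2}\le2A\lambda^2\rho\,(2\Gamma q)^{\ell}.
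\]
Applying Lemma~\ref{lem:moment} once more,
\[
Z_\ell(q)\le2q\big[L\lambda\rho+2LA\lambda^2\rho(2\Gamma q)^\ell\big]\le6\lambda^5q\rho\,(\Gamma q)^\ell\le\rho\,(\Gamma q)^{\ell+1}.
\]
For $\ell=1$ there are no terms $T_r$, so the same computation starts the induction.
\end{proof}

In the setting \textbf{Shallow} we use a different description of the network. By changing the output bias, we may assume $\psi(0)=0$. The next lemma is proved in Appendix~\ref{app:missing}.

\begin{lemma}[Compression of One Hidden Layer]\label{lem:compress}
Assume \textbf{Shallow}, and let $s,\eta\in(0,1]$. There is a set $\cG$ of at most $\big(CB^3s^{-1}\sqrt{\log(4/\eta)}\big)^{3p}$ functions with the following property. For every $f\in\cF$ with output bias $b$, and every probability measure $\nu$ on the ball $|x|\le\sqrt d$, some $g\in\cG$ satisfies $\nu(|f-b-g|>s)\le\eta$.
\end{lemma}

Both descriptions will be combined with the same union bound.

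\begin{lemma}[Counting]\label{lem:count}
Let $p\ge n$, $\kappa\in(0,1]$, $q=16p/(\kappa n)$ and $M\ge9/\kappa$. Let $\cB$ be a fixed family of at most $M^{3p}$ sets, each of probability at most $3M^{-q/2}$. With probability at least $1-M^{-p}$, every $E\in\cB$ has $P_n(E)\le\kappa$.
\end{lemma}
\begin{proof}
We have $3e/\kappa\le M\le M^{q/4}$. By the binomial tail bound (Appendix~\ref{app:aux}), the failure probability is at most
$M^{3p}(3eM^{-q/2}/\kappa)^{\kappa n}\le M^{3p-q\kappa n/4}=M^{-p}$.
\end{proof}

\begin{proposition}[Agreement on the Training Set]\label{prop:agree}
Assume \textbf{Deep} or \textbf{Shallow}, and let $p\ge n$. Fix a measurable function $h$ and $s,\kappa\in(0,1]$. For a large absolute constant $C_0$, put
\[
q=\frac{16p}{\kappa n},\qquad\Lambda=(ABq/s)^{C_0L^2},\qquad\eta=\Lambda^{-q/2}.
\]
With probability at least $1-3\Lambda^{-p}$, all $f\in\cF$ satisfy
\[
P_X(|f-h|>s)\le\eta\quad\Longrightarrow\quad P_n(|f-h|>7s)\le3\kappa .
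\]
\end{proposition}
\begin{proof}
Since $1/\kappa\le q$, a large $C_0$ ensures that
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{3B,\,18/\kappa\},\qquad\Lambda^{1/2}\ge2(2\Gamma q)^{L+1}/s,
\end{equation}
and that the set in Lemma~\ref{lem:compress} has at most $\Lambda^{3p}$ elements.

\emph{The deep case.} Attach to each input the label $\omega\le K$ of its mixture component. From now on $\tilde g=g-\E(g\mid\omega)$, and $\rho$ is the maximum of the distances defined by the $K$ components. Lemma~\ref{lem:stable} holds on each component, and hence for the mixture.

Let $\Theta$ be the set of parameters of the networks in $\cF$ with $P_X(|f_\theta-h|>s)\le\eta$. It does not depend on the sample. The weights and the arctangents of the conditional means form a vector with at most $p$ coordinates. The distance $\rho$ comes from a norm on these vectors, and $\Theta$ maps into the ball of radius $B$ for that norm. By the volume bound, for each $i\ge0$ there is a $\Lambda^{-(i+1)}$-net $\cN_i\subset\Theta$ with
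\[
|\cN_i|\le(3B\Lambda^{i+1})^p\le\Lambda^{(i+2)p}.
\]
For $i\ge1$, give each $\theta\in\cN_i$ a parent $\theta^-\in\cN_{i-1}$ with $\rho(\theta,\theta^-)\le\Lambda^{-i}$. Let $\cB_i$ consist of the sets
\[
\{|\tilde f_\theta-\tilde f_{\theta^-}|>2^{-i}s\},\qquad\theta\in\cN_i .
\]
Apply Markov's inequality and Lemma~\ref{lem:stable} with the exponent $q_i=2^iq$. By (\ref{eq:Lambda}), each of these sets has probability at most
\[
\big(\Lambda^{-i}(\Gamma2^iq)^{L+1}2^i/s\big)^{q_i}\le\Lambda^{-iq_i/2}.
\]
Let $\cB_0$ consist of the sets $\{|f_\theta-h|>s\}$ with $\theta\in\cN_0$, together with all events determined by $\omega$ that have probability at most $3\eta$. It has at most $\Lambda^{2p}+2^K\le\Lambda^{3p}$ members.

Apply Lemma~\ref{lem:count} to $\cB_0$ with $M=\Lambda$. For $i\ge1$, apply it to $\cB_i$ with $M=\Lambda^i$ and with $2^{-i}\kappa$ in place of $\kappa$. With probability at least $1-3\Lambda^{-p}$,
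\begin{equation}\label{eq:good}
P_n(E)\le2^{-i}\kappa\qquad\text{for all $i\ge0$ and $E\in\cB_i$.}
\end{equation}

Assume (\ref{eq:good}) and let $\theta\in\Theta$. Convergence to $\theta$ in $\rho$ implies convergence of the weights and the hidden means. On each component we have $\tilde z^1=W_1(x-\E x)$ and
\[
\tilde z^{\ell+1}=W_{\ell+1}\big(\psi(\mu^\ell+\tilde z^\ell)-\E\psi(\mu^\ell+\tilde z^\ell)\big).
\]
By induction, it therefore also implies convergence of every $\tilde z^\ell$, both pointwise and in $L^1$. So for large $I$, the point $\theta_I\in\cN_I$ nearest to $\theta$ has $|\tilde f_\theta-\tilde f_{\theta_I}|\le s$ at all training points. Follow the parents from $\theta_I$ down to $\theta_0\in\cN_0$, and write
\[
f_\theta-h=(\tilde f_\theta-\tilde f_{\theta_0})+(f_{\theta_0}-h)+H(\omega),\qquad H(\omega)=\E(f_\theta-f_{\theta_0}\mid\omega).
\]
Summing (\ref{eq:good}) along the chain, the first term is at most $2s$ in absolute value outside a fraction $\kappa$ of the training points. The second is at most $s$ outside another fraction $\kappa$.

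For the third term, note that $\rho(\theta,\theta_0)\le2/\Lambda$. Lemma~\ref{lem:stable} and (\ref{eq:Lambda}) then show that $|\tilde f_\theta-\tilde f_{\theta_0}|>s$ has probability at most $\eta$ at a fresh input. As $\theta,\theta_0\in\Theta$, the decomposition shows that $\{|H|>3s\}$ has probability at most $3\eta$. This event belongs to $\cB_0$, so it contains at most a fraction $\kappa$ of the training points. Altogether $P_n(|f_\theta-h|>6s)\le3\kappa$.

\emph{The shallow case.} For $g\in\cG$, let $b_g$ be a median of $h-g$ under $P_X$, and let $E_g=\{|g+b_g-h|>4s\}$. By Lemma~\ref{lem:count}, with probability at least $1-\Lambda^{-p}$, every $E_g$ with $P_X(E_g)\le3\eta$ has $P_n(E_g)\le\kappa$.

Suppose that $P_X(|f-h|>s)\le\eta$, and take $g$ from Lemma~\ref{lem:compress} with $\nu=(P_X+P_n)/2$. Then $P_X(|g+b-h|>2s)\le3\eta<1/2$. It follows that $|b-b_g|\le2s$ and $P_X(E_g)\le3\eta$. Outside $E_g\cup\{|f-b-g|>s\}$ we have $|f-h|\le7s$, and this union has empirical measure at most $\kappa+2\eta\le3\kappa$.
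\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables $X_i=\xi_i^21\{|\xi_i|\le t\}$ are non-negative, with $\E X_i\ge1-\gamma/4$ and $\E X_i^2\le t^2$. By Appendix~\ref{app:aux}, their average exceeds $1-\gamma/2$ with probability at least $1-\exp(-\gamma^2n/(32t^2))$. Assume that it does. Assume also the conclusion of Proposition~\ref{prop:agree} with
\[
h=f_\star,\qquad s=\frac{\gamma}{56t},\qquad\kappa=\frac{\gamma}{12t^2},
\]
which fails with probability at most $3\Lambda^{-p}\le e^{-n}$.

Let $f\in\cF$ have $\cE(f)\le s^2\eta$. By Markov's inequality $P_X(|f-f_\star|>s)\le\eta$, so $|f-f_\star|\le7s$ at all but $3\kappa n$ training points. At those points $(y_i-f(x_i))^2\ge X_i-14ts$. At the exceptional points $(y_i-f(x_i))^2\ge0\ge X_i-t^2$. Therefore
\[
\train(f)>1-\gamma/2-14ts-3\kappa t^2=\tau .
\]
So $\train(f)\le\tau$ forces $\cE(f)>s^2\Lambda^{-q/2}$. Finally $q=192t^2m$, and $1/s\le56tm$ because $p\ge n$. This gives the stated bound.
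\end{proof}

\begin{remark}
Proposition~\ref{prop:agree} involves neither the labels nor the loss, so the dichotomy extends to binary classification with the logistic loss. Suppose the class probabilities are bounded away from $0$ and $1$, and let $h$ be the true logit. The loss is non-negative, $1$-Lipschitz and bounded at $h$, and the excess loss is at least $c\,\E\min\{(f-h)^2,1\}$. These facts, with Hoeffding's inequality, are all that the last proof needs.
\end{remark}

\section{Matching Upper Bounds under Gaussian Inputs}\label{sec:upper}
The bound of Theorem~\ref{thm:main} decays much faster in $p/n$ than the linear bound (\ref{eq:linear}). We now show that networks can achieve this decay.

\paragraph{[Act]} The activation is as in \textbf{Deep} and tends to a constant exponentially fast as $z\to-\infty$. Moreover, for some $\beta_0\in\R$ and $c_0>0$,
\[
Q(z):=\psi(\beta_0+z)+\psi(\beta_0-z)-2\psi(\beta_0)\ge c_0\min\{z^2,1\}\quad\text{for all }z .
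\]

\begin{remark}
For softplus, and for any convex $C^2$ function equal to ReLU outside $[-1,1]$, take a point $\beta_0$ with $\psi''(\beta_0)>0$. For GELU and SiLU, $\beta_0=0$ gives $Q(z)=z\operatorname{erf}(z/\sqrt2)$ and $Q(z)=z\tanh(z/2)$. For the sigmoid, and hence tanh, take $\beta_0<0$ and use $\psi(\beta_0+z)+\psi(\beta_0-z)=1+\sinh\beta_0/(\cosh\beta_0+\cosh z)$.
\end{remark}

\begin{theorem}[Tightness]\label{thm:upper}
Assume \textbf{Act}. There are $c,C>0$ depending only on $\psi$ such that the following holds. Let $p\ge n$, $\gamma=1-\tau\in(0,1]$ and $m=p/(\gamma n)$, with $C\le m\le\gamma n$. Suppose either that $B\ge m$, or that $B\ge C$ and $\psi$ is constant on a left half-line.

Let $n_0=\min\{n,\lceil2\gamma n\rceil\}$ and $d=4n_0$. Let $x\sim\cN(0,I_d)$, and let $y$ be an independent uniform sign. There is an architecture with $L=3$ and at most $p$ parameters that, with probability at least $0.9$, contains a network with all $\|W_\ell\|\le B$ and
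\[
\train(f)\le\tau,\qquad\cE(f)\le(Bm)^{-cm}.
\]
\end{theorem}
\begin{proof}
The network fits the first $n_0$ labels along one direction. It switches itself off when the input leaves a subspace containing those $n_0$ points.

\emph{Construction.} Since $\psi$ is not affine, we can choose $\beta_1,\beta_2$ with $\psi'(\beta_1)\ne0$ and $\psi'(\beta_1)\ne\psi'(\beta_2)$. The function
\[
V(v)=\psi(\beta_1+v)-\psi(\beta_2+v)-\psi(\beta_1)+\psi(\beta_2)
\]
is bounded because $\psi$ is Lipschitz. The function $\phi(v)=\psi(\beta_1+V(v))-\psi(\beta_1)$ has $\phi(0)=0$ and $\phi'(0)\neq0$. So there are $a>0$ and $v_{+1},v_{-1}\in[-1,1]$, depending only on $\psi$, with $a\phi(v_{\pm1})=\pm1$.

With probability at least $1-e^{-n_0/8}$, the matrix with rows $x_1,\dots,x_{n_0}$ has least singular value at least $\sqrt{n_0}/2$ (Appendix~\ref{app:aux}). Then the minimum norm solution of $\langle w,x_i\rangle=v_{y_i}$, $i\le n_0$, has $|w|\le2$. Let $k=\lfloor m/100\rfloor\le n_0$, and choose orthonormal vectors $u_1,\dots,u_k$ orthogonal to $x_1,\dots,x_{n_0}$. They are also orthogonal to $w$. With $\beta=B/3$, define
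\[
S(x)=\frac{\beta}{\sqrt k}\sum_{j=1}^kQ(\beta\langle u_j,x\rangle),\qquad
f(x)=a\,\psi\big(\beta_1+V(\langle w,x\rangle)-S(x)\big)-a\,\psi\big(\beta_1-S(x)\big).
\]
This is a network with hidden widths $2k+2$ and $2$. Since $n_0\le3\gamma n$, it has $(2k+2)(d+3)+5\le100k\gamma n\le p$ parameters. Its weight matrices have norms at most $\sqrt2\max\{\beta,2\}$, $\sqrt{4\beta^2+2}$ and $\sqrt2\,a$, each of which is at most $B$. For $i\le n_0$ we have $S(x_i)=0$, and so $f(x_i)=y_i$.

\emph{Test loss.} Let $R=\beta\sqrt k$ and $\alpha=R^{-1/4}/c_0$. We have $\alpha\le1$ when $C$ is large. At a fresh input the $g_j=\langle u_j,x\rangle$ are independent standard Gaussians. If $S(x)\le R^{3/4}$, then $\sum_j\min\{g_j^2,1\}\le\alpha k$. By the exponential Markov inequality, this has probability at most
\[
e^k\big(\E e^{-g_1^2/\alpha}+e^{-1/\alpha}\big)^k\le(2e\sqrt\alpha)^k .
\]
We have $|f|\le aA\sup|V|$ everywhere. Where $S(x)>R^{3/4}$, both neurons of the second hidden layer lie far out in the left tail of $\psi$. Since $f_\star=0$, there are constants $c_1,C_1>0$ depending on $\psi$ such that
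\[
\cE(f)\le\big(C_1R^{-1/8}\big)^k+C_1\exp(-c_1R^{3/4}).
\]
The second term is absent if $\psi$ is constant on a left half-line. If instead $B\ge m$, then $R^{3/4}\ge kB^{1/8}/3$, which is at least a constant times $k\log(Bm)$. In both cases $\cE(f)\le(Bm)^{-cm}$.

\emph{Training loss.} If $n_0=n$, the network interpolates. Otherwise the remaining samples are independent of $f$. By Markov's inequality, the average of $f^2$ over them is at most $\gamma^2/9$, except with probability $9\cE(f)/\gamma^2\le9m^2(Bm)^{-cm}$. On this event
\[
\train(f)\le(1-2\gamma)(1+\gamma/3)^2\le1-\gamma .
\]
The two failure probabilities sum to less than $0.1$ when $C$ is large.
\end{proof}

\begin{remark}
For this family of problems, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the least excess loss satisfies $\log(1/\cE)\asymp m\log(Bm)$, uniformly in $\tau$. Letting $B\to\infty$ with $m$ fixed shows that Theorem~\ref{thm:main} fails without a bound on the weights.
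\end{remark}

\section{Conclusion}
We have shown that the choice between a classical training loss and a modern model size persists when the features are learned. At the usual scale of the weights, a network with $O(n)$ parameters that fits below the noise level pays a constant price in test loss, however it is trained. The worst-case size of this price is $\exp(-\Theta(m\log(Bm)))$.

Three questions remain open. With two or more hidden layers we need smooth activations and concentrated inputs, so deep ReLU networks are not covered. We have not optimized the dependence on the depth. Finally, a stronger lower bound may hold for one hidden layer, or for a specific activation such as the sigmoid when $B$ stays fixed as $m$ grows.

\appendix
\section{Missing Proofs from Section~\ref{sec:proof}}\label{app:missing}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We may assume that $g$ has median zero. Let $g_T=T\tanh(g/T)$ and $G=\operatorname{sign}(g_T)|g_T|^{q/2}$. The function $G$ is bounded, Lipschitz and $C^1$, and has median zero. A median lies within one standard deviation of the mean, so (\ref{eq:poincare}) gives
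\[
\E|g_T|^q=\E G^2\le2\Var G\le\frac{q^2}{2}\,\E\big[|g_T|^{q-2}|\nabla g|^2\big].
\]
By H\"older's inequality, $\|g_T\|_q\le q\|\nabla g\|_q$. Let $T\to\infty$ and use $\|\tilde g\|_q\le2\|g\|_q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Rounding a neuron biases its output, and the biases of $N$ neurons can add up. We remove them with the randomized telescoping of Rhee and Glynn \cite{rg}. Unbiased compression of networks is due to \cite{dg19}, and a multiscale form of it appears in \cite{dg24}. Here each neuron draws its own precision independently.

Write $a_j=\alpha_jc_j$, where $\alpha_j=Bn_j/\sqrt N$ and $n_j=1+\lfloor|a_j|\sqrt N/B\rfloor$. Then $|c_j|\le1$ and $|\alpha|\le2B$. Also $\sum_jn_j\le2N$, so there are at most $4^N$ possible vectors $\alpha$. Let $\phi_j(x)=c_j\psi(\langle w_j,x\rangle)$.

Fix $\delta\in(0,1]$ and put $\delta_k=4^{-k}\delta$ for $k\ge0$. Round each coordinate of $(c_j,w_j)$ to an adjacent multiple of $\delta_k/\sqrt d$, independently and without bias. Call the result $(c_{jk},w_{jk})$, and let $\phi_{jk}$ be the corresponding neuron. The rounded vector lies in the ball of radius $3B$ in $\R^{d+1}$. By comparing volumes, it belongs to a fixed set of at most $(CB/\delta_k)^{d+1}$ grid points. For $|x|\le\sqrt d$,
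\[
|\phi_{jk}(x)-\phi_j(x)|\le2|\langle w_{jk}-w_j,x\rangle|+B\delta_k .
\]
By Hoeffding's inequality, the right side has sub-Gaussian norm at most $CB\delta_k$.

Draw independent levels $T_j$ with $\Pr(T_j=k)=2^{-k}$ for $k\ge1$, and set
\[
\hat\phi_j=\phi_{j0}+2^{T_j}\big(\phi_{j,T_j}-\phi_{j,T_j-1}\big),\qquad g=\sum_j\alpha_j\hat\phi_j .
\]
The expectation telescopes, so $\E\hat\phi_j(x)=\phi_j(x)$. Given $T_j=k$, the error $\hat\phi_j(x)-\phi_j(x)$ has sub-Gaussian norm at most $CB\delta(1+2^k4^{-k})$. Its unconditional norm is therefore at most $CB\delta$. The errors are independent and centered, so for every $x$ in the ball,
\[
\Pr\big(|g(x)+b-f(x)|>s\big)\le2\exp\big(-cs^2/(B^4\delta^2)\big).
\]
This is at most $\eta/2$ for $\delta=c's/(B^2\sqrt{\log(4/\eta)})$. By Markov's inequality, $\nu(|f-b-g|>s)\le\eta$ with probability at least $1/2$, and $\sum_jT_j\le8N$ with probability at least $3/4$. Some outcome satisfies both.

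Let $\cG$ contain all functions $g$ that can arise, for any $f\in\cF$, with $\sum_jT_j\le8N$. Each is determined by $\alpha$, the levels, and three grid points per neuron. Hence
\[
|\cG|\le4^N\cdot2^{8N}\cdot(CB/\delta)^{3N(d+1)}\,4^{24N(d+1)}\le(C'B/\delta)^{3p}. \qedhere
\]
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
We used the following standard facts. Items 1--3 are in \cite{ver}, item 4 is in \cite{maurer}, and item 5 is in \cite{ds}.
\begin{enumerate}
\item A subset of a ball of radius $B$ in a $p$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2B/\delta)^p$ points.
\item If $X$ is binomial with parameters $n$ and $\pi\le\kappa$, then $\Pr(X\ge\kappa n)\le(e\pi/\kappa)^{\kappa n}$.
\item If the $X_j$ are independent and centered, with sub-Gaussian norm at most $v$, then $\Pr(|\sum_j\alpha_jX_j|>s)\le2\exp(-cs^2/(v^2|\alpha|^2))$.
\item If the $X_i\ge0$ are i.i.d., then $\Pr(\frac1n\sum_iX_i\le\E X_1-u)\le\exp(-nu^2/(2\E X_1^2))$ for $u>0$.
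\item An $n\times d$ standard Gaussian matrix with $d\ge n$ has least singular value at least $\sqrt d-\sqrt n-u$ with probability at least $1-e^{-u^2/2}$.
\end{enumerate}

\end{document}
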